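\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{algorithm}[theorem]{Algorithm}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Per}{Per}
\DeclareMathOperator{\wind}{wind}
\DeclareMathOperator{\len}{len}
\DeclareMathOperator{\seg}{seg}
\DeclareMathOperator{\Div}{div}

\title{Sharp complexity exponents for total variation in the plane}
\author{Claude}
\date{Autonomous unpublished manuscript}

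\begin{document}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, the number of operations that a randomised algorithm needs to minimise a total variation regularised functional on the two-dimensional torus to accuracy $\varepsilon$. The regularisation parameter is fixed, and the data are read through point samples. For quadratic denoising of data with values in $[0,1]$, the cost is at most $\varepsilon^{-7/4}$, and this is sharp when the parameter is small enough. A uniform grid of the same accuracy has $\varepsilon^{-2}$ pixels, so the cost is sublinear in the size of the grid. For convex data terms with bounded subgradients that can be sampled, including deblurring with a non-invertible operator, the worst-case cost is $\varepsilon^{-2}$. One multigrid cycle attains it.
\end{abstract}

\section{Introduction}

We study the cost of solving
\begin{equation}\label{eq:problem}
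  \min_u~ J(u):=E(u)+\alpha\TV(u)
\end{equation}
for scalar images on the torus $\T=\R^2/\Z^2$. Here $E$ is a convex data term, $\TV$ is the isotropic total variation, and $\alpha>0$ is fixed. Guerra and Valkonen \cite{GV25} add coarse-grid steps to forward-backward splitting for the dual of a discretisation of \eqref{eq:problem}. Their nonsmooth coherence condition ties the coarse problem to the fine one. They need $E$ to be strongly convex, a restriction that they remove in \cite{GV26}. As in \cite{Parpas,Lauga}, the rates proved are those of the underlying single-grid methods. For elliptic equations, multigrid does more: it reaches a given accuracy with the least possible order of work. We want to know what that order is for \eqref{eq:problem}, and which coarse problems attain it.

For denoising, $E(u)=\frac12\|u-f\|_2^2$, a mesh of width $h$ gives a squared $L^2$ error of order $h$ if a Lipschitz dual solution exists \cite{CP}. This is the generic error of placing an edge on such a mesh. Lipschitz dual solutions need not exist \cite{BTW}, and the estimates without them are weaker \cite{CP,BK}. The method of \cite{Jacobs} takes $O(\varepsilon^{-3/2})$ Poisson solves, whatever the grid, to reach the energy error $\varepsilon$. Even granting $h=\varepsilon$, this amounts to about $\varepsilon^{-7/2}$ operations. Conditional gradient methods \cite{DDP,CIW} work with level sets, but they solve a geometric variational problem in each step.

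We prove the following, with no regularity of the data beyond boundedness.
\begin{itemize}
\item Denoising of $f:\T\to[0,1]$ to the energy error $\varepsilon$ takes, with high probability, $O(\varepsilon^{-7/4})$ point values of $f$ and $O(\varepsilon^{-7/4}\log^4\varepsilon^{-1})$ operations (Theorem~\ref{thm:denoise}). For an image of $N=h^{-2}$ pixels, the accuracy $h$ thus costs $O(N^{7/8}\log^4N)$ operations, and most pixels are never read. If $\alpha\le 1/100$, every algorithm needs of the order of $\varepsilon^{-7/4}$ point values for some $f$ (Theorem~\ref{thm:lower}).
\item If $E$ has bounded subgradients that can be sampled, and does not increase under clipping to $[0,1]$, then one multigrid cycle reaches the expected energy error $\varepsilon$ in $O(\varepsilon^{-2}\log^{10}\varepsilon^{-1})$ operations (Theorem~\ref{thm:cycle}). The exponent $2$ is necessary already for the $L^1$ data term (Theorem~\ref{thm:lower}).
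\end{itemize}
The errors refer to the continuum problem, and the outputs are described by polygons. The results are asymptotic. The constants are large, and the denoising method uses a finite table, depending only on $\alpha$, that we obtain by compactness.

Both methods discretise the level lines of the solution. In Section~\ref{sec:coarse} we represent $J$ by a multilevel convex functional, on which the grid of width $H$ has an influence of only about $H$. The cycle of Section~\ref{sec:cycle} can therefore visit fine grids rarely. Section~\ref{sec:denoise} treats denoising, and Section~\ref{sec:lower} the lower bounds.

Several tools are borrowed. The scaling ``width $=$ length$^2$'' is that of curvelets \cite{CD}. Hierarchies of segments appear in \cite{DH}, linear programs over oriented segments in \cite{SKMC}, and fast sums along digital lines in \cite{Brady,BD}. Our smoother is entropic mirror descent \cite{BT}, and work is shared between levels as in multilevel Monte Carlo \cite{Giles}. Section~\ref{sec:denoise} nests three known bisections based on submodularity \cite{Topkis}: over grey levels \cite{Hochbaum,ChD}, over the starting point of a closed path \cite{Maes}, and over the rows of a Monge matrix \cite{SMAWK}. Its sampling error is bounded by a margin argument in the manner of \cite{MT}.

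\paragraph{Notation}
Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $\alpha$ and the bound $M$ below, unless we say otherwise. We write $[v]$ for $v$ clipped to $[0,1]$, and $\Per A=\TV(1_A)$. An oriented path $c$ is identified with a vector measure of mass $|c|$. We set $\partial v=(\partial_2v,-\partial_1v)$, so that $\TV(v)=|\partial v|$. For a closed planar path $c$, the periodised winding number $\wind c$ satisfies $\partial\wind c=c$. Counting the crossings of $c$ with lines across a strip shows that
\begin{equation}\label{eq:strip}
 \|\wind c\|_1\le(\text{length of }c)\cdot(\text{width of any strip containing }c).
\end{equation}
Real arithmetic, elementary functions, rounding and uniform random numbers have unit cost.

\section{The coarse problem}\label{sec:coarse}

\subsection{Data terms and level lines}

\begin{assumption}\label{ass:E}
The function $E:L^\infty(\T)\to\R$ is convex, and for some $M\ge1$ and all $v$:
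\begin{enumerate}
\item[(i)] $E$ has a subgradient $E'(v)$, for the $L^2$ pairing, with $\|E'(v)\|_\infty\le M(1+\|v\|_\infty)$.
\item[(ii)] Given $x\in\T$, we can draw a random number with mean $E'(v)(x)$ and modulus at most $M(1+\|v\|_\infty)$, using $O(1)$ operations and point values of $v$.
\item[(iii)] $E([v])\le E(v)$.
\end{enumerate}
\end{assumption}

Part (ii) is our coherence condition for the data term: one sample at a random point of each coarse pixel is an unbiased estimate of the restricted subgradient.

\begin{example}
The assumption holds for $\|u-f\|_1$ and $\frac12\|u-f\|_2^2$ if $0\le f\le1$. Parts (i) and (ii) hold for $\frac12\|Tu-f\|^2$ if $T^*f$ is bounded and can be evaluated, and $T^*Tu(x)=\int u\,d\mu_x$ for measures $\mu_x$ of bounded mass that can be sampled. This covers masks and integrable blurs. Adding $2M\|u-[u]\|_1$ then gives (iii), and is equivalent to imposing $0\le u\le1$.
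\end{example}

On $[0,1]$-valued functions, $E$ is $2M$-Lipschitz in $L^1$. Hence \eqref{eq:problem} has a solution $u^*$ with values in $[0,1]$. Put $A_t=\{u^*>t\}$ and $\Lambda=2M/\alpha$. A set $A$ is \emph{$\Lambda$-minimal} if $\Per A\le\Per B+\Lambda|A\triangle B|$ for all $B\subset\T$. In that case $\Per A\le\Lambda$. We use the following classical facts; see \cite[Chapters 21, 26 and 28]{Maggi}.

\begin{theorem}\label{thm:reg}
The boundary of a $\Lambda$-minimal subset of $\T$ consists of finitely many disjoint, closed, embedded $C^1$ curves. The $\Lambda$-minimal sets form a compact subset of $L^1$, within which $L^1$ convergence implies $C^1$ convergence of the boundaries.
\end{theorem}

\begin{lemma}\label{lem:level}
Each $A_t$ with $0\le t<1$ is $\Lambda$-minimal. Its boundary curves have a $\Lambda$-Lipschitz unit tangent, and length at least $\min\{1,1/\Lambda\}$.
\end{lemma}

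\begin{proof}
For small $\theta>0$, compare $u^*$ with $u^*-\min\{(u^*-t)_+,\theta\}+\theta1_B$, which has values in $[0,1]$. The coarea formula gives
\[
 \int_t^{t+\theta}\Per A_s\,ds\le\theta\Per B+\Lambda\int_t^{t+\theta}|A_s\triangle B|\,ds .
\]
Divide by $\theta$, let $\theta\to0$, and use lower semicontinuity. Where $\partial A_t$ is the graph of $\psi$, the first variation gives $|(\psi'/\sqrt{1+\psi'^2})'|\le\Lambda$, which is the bound on the tangent. A closed curve shorter than $1$ is closed in the plane, so its tangent turns by at least a right angle.
\end{proof}

\subsection{Refining level lines}

Let $K=2\Lambda+6$, and let $s_0$ be the largest power of $2$ with $Ks_0\le1/100$. On the levels $j=0,\dots,L$, where $L\ge1$, we use the step length $s_j=2^{-j}s_0$ and $N_j=h_j^{-2}$ pixels of width $h_j=s_j^2$. We abbreviate $h=h_L$ and $N=N_L$. Let $\Pi_j$ be averaging onto the space $Y_j$ of pixel images of level $j$. Put $Q_0=\Pi_0$ and $Q_j=\Pi_j-\Pi_{j-1}$.

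A \emph{state} $a=(x_a,\tau_a)$ is a point with a unit direction. To form the states $V_j$ of level $j$, take each direction $\tau$ with angle in $s_j\Z\cap[0,2\pi)$, and the points of the lattice $\frac{s_j}{100}\Z\tau+h_j\Z\tau^\perp$ in $[-1,2]^2$. Round these points to $h_j\Z^2$ and reduce them modulo $\Z^2$. Then $|V_j|\lesssim N_j$, and every pair $(x,\tau)$ has a \emph{rounding} $a\in V_j$ with
\begin{equation}\label{eq:round}
 |x-x_a|\le s_j/100,\qquad|\tau-\tau_a|\le s_j,\qquad|(x-x_a)\cdot\tau_a^\perp|\le2h_j .
\end{equation}
Call $b$ \emph{$j$-near} to $a$ if $|x_b-x_a|\le2s_j$, $|\tau_b-\tau_a|\le Ks_j$ and $|(x_b-x_a)\cdot\tau_a^\perp|\le Kh_j$. On level $j$,
\begin{itemize}
\item a \emph{step} is a pair $(a,b)\in V_j^2$ with $b$ $j$-near to $a$ and $(x_b-x_a)\cdot\tau_a\ge s_j/4$;
\item a \emph{link} is a pair $(a,a')\in V_{j-1}\times V_j$ with $a'$ $(j-1)$-near to $a$ and $|x_{a'}-x_a|\le s_{j-1}/50$;
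\item a \emph{refinement} $r$ consists of a step $(a,b)$ of level $j-1$, a starting link $(a,a')$, an ending link $(b,b')$, and two steps $(a',c)$ and $(c,b')$, its \emph{halves}.
\end{itemize}
Let $R_j$ be the set of refinements of level $j\ge1$, and $R_0$ the set of steps of level $0$. Each state has $O(1)$ near states on its own level and the next, and they can be listed in $O(1)$ time. Thus $|R_j|\lesssim N_j$. By \eqref{eq:round}, each state of a level below $L$ has a link.

For a step or link $e=(a,b)$, let $\seg(e)$ be the straight path from $x_a$ to $x_b$. Put $\lambda(e)=|x_b-x_a|$ for a step, and $\lambda(e)=(x_b-x_a)\cdot\tau_a$ for a link. For any function $q$ of steps and links, set
\[
 \Delta q(r)=q(a,a')+q(a',c)+q(c,b')-q(b,b')-q(a,b).
\]

\begin{lemma}\label{lem:thin}
\textup{(i)} For $r\in R_j$ with $j\ge1$, we have $|\Delta\lambda(r)|+\|\wind\Delta\seg(r)\|_1\lesssim s_j^3$.

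\textup{(ii)} Let $(a_k,b_k)$ be a step of level $k$, and let $a_k,\dots,a_L$ and $b_k,\dots,b_L$ be chains of links. Then
\[
 |x_{b_L}-x_{a_L}|-|x_{b_k}-x_{a_k}|+\sum_{i=k}^{L-1}\bigl(\lambda(a_i,a_{i+1})-\lambda(b_i,b_{i+1})\bigr)=O(s_k^3).
\]
The closed polygon through $a_k,\dots,a_L,b_L,\dots,b_k$ has a winding number of $L^1$ norm $O(s_k^3)$.
\end{lemma}

\begin{proof}
In (i), put $k=j-1$. In both cases, let $\tau$ be the direction at the start of the step of level $k$. All the directions involved are within $O(s_k)$ of $\tau$. Consider one of the steps or links, of level $i\ge k$, with displacement $d$ and starting direction $\tau'$. Since $|d|\lesssim s_i$ and $|d\cdot\tau'^\perp|\lesssim s_i^2$,
\begin{equation}\label{eq:turn}
 d\cdot\tau'=d\cdot\tau+O(s_is_k^2)\quad\text{and}\quad|d\cdot\tau^\perp|\lesssim s_is_k .
\end{equation}
For a step, also $|d|=d\cdot\tau'+O(s_i^3)$. In (ii), the vector $d=x_{b_L}-x_{a_L}$ has $d\cdot\tau\ge s_k/4-4s_k/50$ and $|d\cdot\tau^\perp|\lesssim s_k^2$, so $|d|=d\cdot\tau+O(s_k^3)$. Each length term may therefore be replaced by $d\cdot\tau$, with a total error $O(s_k^3)$. These terms sum to zero around a closed polygon. The polygon has length $O(s_k)$ and lies in a strip of width $O(s_k^2)$, so \eqref{eq:strip} gives the rest.
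\end{proof}

To compute areas quickly, we replace the straight paths by digital ones.

\begin{lemma}\label{lem:digital}
Each step or link $e$ of level $j$ can be assigned a path $\pi(e)$ along the grid lines of that level, with the same endpoints, of length $O(s_j)$, and within $O(Lh_j)$ of $\seg(e)$. This can be done so that, for $j\ge1$, the map
\[
 U_j:\R^{R_j}\to Y_j,\qquad U_jy=\sum_{r}y(r)\wind\Delta\pi(r),
\]
and its adjoint can be applied in $O(N_jL)$ operations.
\end{lemma}

\begin{proof}
We work in pixel units. After reversing the path or exchanging the axes, it runs to the right with a slope in $[-1,1]$. A dyadic segment of order $k$ joins integer points $(i2^k,p)$ and $((i+1)2^k,p')$ with $|p-p'|\le2^k$. For $k=0$, its path is a horizontal move followed by a vertical one. For $k>0$, its path joins those of two dyadic segments of order $k-1$ that meet at the height $\lfloor(p+p')/2\rfloor$. It deviates from the straight segment by at most $k/2+1$.

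Split the horizontal range of $e$ into $O(L)$ dyadic intervals, round the heights at the division points down, and join the resulting paths. This defines $\pi(e)$, consistently with the periodicity.

To apply $U_j$, lift all the loops to one bounded square of the plane. It contains $O(N_j)$ dyadic segments of each order. Put the weights $y(r)$ on these, and pass them down one order at a time to the pixel edges. Column sums then give the weighted winding number, which we periodise. The paths of level $j-1$ are treated likewise. Reversing this sequence of linear operations applies the adjoint.
\end{proof}

Put $\sigma(e)=\wind(\seg(e)-\pi(e))$. By \eqref{eq:strip} and Lemma~\ref{lem:thin}, on level $j$,
\begin{equation}\label{eq:sigma}
 \|\sigma(e)\|_1\lesssim Ls_j^3\quad\text{and}\quad\|\wind\Delta\pi(r)\|_1\lesssim Ls_j^3 .
\end{equation}

\subsection{The multilevel functional}

The unknown of level $j$ is $x_j=(\xi_j,y_j)\in Y_j\times\R^{R_j}$. We call $x=(x_0,\dots,x_L)$ \emph{feasible} if
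\begin{equation}\label{eq:feasible}
 0\le\xi_j\le1,\quad\|\xi_j\|_1\le h_j/h_0,\qquad y_j\ge0,\quad|y_j|_1\le2\Lambda/s_j,
\end{equation}
where $|\cdot|_1$ sums the moduli of the entries. The image is $v=\sum_jQ_j\xi_j$, so $\|v\|_\infty\le L+1$.

Let $z_0=y_0$. For $j\ge1$, let $z_j(e)$ be the total $y_j$-weight with which the step $e$ occurs as a half. Let $z_j^+(e)$ be the total $y_{j+1}$-weight of the refinements of $e$. For a link of level $j$, let $\beta_j$ be the weight of the refinements that start with it, minus the weight of those that end with it. For a state of level $0$, let $\beta_0$ be the outgoing minus the incoming $y_0$-weight. For every $q$, telescoping gives
\begin{equation}\label{eq:tele}
 \ip{y_0}{q}+\sum_{j\ge1}\ip{y_j}{\Delta q}=\ip{z_L}{q}+\sum_{j<L}\ip{z_j-z_j^+}{q}+\sum_{j\ge1}\ip{\beta_j}{q}.
\end{equation}
We write $\len(y)$ for the left-hand side with $q=\lambda$. With $\rho=v-\sum_{j\ge1}U_jy_j$, the \emph{defect} is $D=\sum_jD_j$, where
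\[
 D_j=\|Q_j\rho\|_1+Ls_j^3\bigl(|\beta_j|_1+|z_j-z_j^+|_1\bigr).
\]
For $j=L$ we omit the last term. For $j=0$ we replace the first term by $|\partial Q_0\rho-\ip{y_0}{\pi}|$. For a constant $W$ chosen below, we minimise the convex function
\[
 F(x)=E(v)+\alpha\len(y)+WD(x).
\]
By Lemma~\ref{lem:thin} and \eqref{eq:sigma}, both $\len$ and $D$ have the Lipschitz factor
\begin{equation}\label{eq:lip}
 O(L^2s_j^3)\ \text{ in each entry of }y_j,\qquad O(h_j^2)\ \text{ in each pixel value of }\xi_j .
\end{equation}

\begin{proposition}\label{prop:upper}
There is a feasible $x^*$ with $F(x^*)\le J(u^*)+O((1+W)hL^2)$.
\end{proposition}

\begin{proof}
Take $\xi_0=\Pi_0u^*$. For $j\ge1$, let $\xi_j$ be $\Pi_ju^*$ minus its minimum over the enclosing pixel of level $j-1$. The Poincar\'e inequality on these pixels gives
\[
 \|\xi_j\|_1\le32\|u^*-\Pi_{j-1}u^*\|_1\le128h_j\TV(u^*)\le128\Lambda h_j\le h_j/h_0 .
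\]
Moreover $v=\Pi_Lu^*$, so $\|v-u^*\|_1\lesssim h$ and $E(v)\le E(u^*)+O(h)$.

By the coarea formula, there are $1/h$ thresholds $t$, spaced $h$ apart, with $h\sum_t\Per A_t\le\TV(u^*)$. The function $u'=h\sum_t1_{A_t}$ is uniformly within $h$ of $u^*$. Divide each oriented boundary curve into equal arcs with length in $[s_0/2,s_0]$, and bisect these $L$ times. On each level, round the division points and their tangents as in \eqref{eq:round}.

By Lemma~\ref{lem:level}, consecutive roundings on level $j$ differ in direction by at most $(\Lambda+2)s_j$. Their normal offset is at most $Kh_j$, and they advance by at least $0.45s_j-s_j/50$. They therefore form a step. Two successive roundings of one point form a link. Each bisection thus gives a refinement. Give the weight $h$ to each such refinement and to each step of level $0$. The resulting $y$ satisfies \eqref{eq:feasible}, $\beta_j=0$ and $z_j=z_j^+$.

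Let $(a,b)$ be one of the finest steps, and $X_a,X_b$ the points of the curve that were rounded. As in \eqref{eq:turn},
\[
 |x_b-x_a|=(X_b-X_a)\cdot\tau_a+(x_b-X_b)\cdot\tau_b-(x_a-X_a)\cdot\tau_a+O(s_L^3).
\]
The second and third terms cancel around each curve. Hence $\len(y)=\ip{z_L}{\lambda}\le\TV(u^*)+O(h)$.

Join $\pi(a,b)$ to the arc from $X_a$ to $X_b$ by two segments. The resulting loop has length $O(s_L)$ and lies in a strip of width $O(Lh)$. Adding the weighted winding numbers of these loops to $u'$ gives a function $u''$ with $\partial u''=\ip{z_L}{\pi}$ and $\|u''-v\|_1\lesssim Lh$. By \eqref{eq:tele}, $\partial(u''-\sum_jU_jy_j)=\ip{y_0}{\pi}$, so $u''-\sum_jU_jy_j\in Y_0$. This function differs from $\rho$ by $v-u''$. It follows that $D_j\lesssim Lh$ for every $j$.
\end{proof}

The converse is the main step. It says that inconsistent weights can be repaired at a price proportional to the defect, although the defect charges only about $s_j^3$ for a mismatch on level $j$.

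\begin{proposition}\label{prop:repair}
For every feasible $x$ there is a function $\hat v$ with
\[
 \TV(\hat v)\le\len(y)+O(D+hL^2)\quad\text{and}\quad\|\hat v-v\|_1\lesssim D+hL^2 .
\]
The measure $\partial\hat v$ is a sum of $O(N)$ weighted segments. These and the mean of $\hat v$ can be computed in $O(NL)$ operations.
\end{proposition}

\begin{proof}
Round $y$ down to multiples of $s_L^3$. By \eqref{eq:lip}, this changes $\len$ and $D$ by $O(s_L^3L^2\sum_jN_js_j^3)=O(hL^2)$. We may now treat each $y_j$ as a multiset of elements of weight $s_L^3$. There are $O(N)$ elements in all.

We construct multisets $\Gamma_j$ of oriented segments between the states of level $j$. Each is \emph{balanced}: at every state, the incoming weight equals the outgoing weight, which we call the degree. A segment is either \emph{live} or \emph{frozen}. The live part of $\Gamma_0$ is $y_0$. We balance it by auxiliary frozen segments of total weight at most $|\beta_0|_1$. For $j\ge1$, the live part of $\Gamma_j$ will consist of the halves of a sub-multiset $\hat y_j\le y_j$. Put
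\[
 \nu_0=0,\qquad\nu_j=|y_j-\hat y_j|_1,\qquad\omega_j=|z_{j-1}-z_{j-1}^+|_1+|\beta_j|_1 .
\]
Given $\Gamma_{j-1}$, we proceed as follows.
\begin{enumerate}
\item Match as many live steps as possible with refinements of them from $y_j$. The live steps are $z_{j-1}$ with a weight $2\nu_{j-1}$ removed. So the unmatched steps weigh at most $|z_{j-1}-z_{j-1}^+|_1$. The unmatched refinements weigh at most $\nu'=2\nu_{j-1}+|z_{j-1}-z_{j-1}^+|_1$.
\item For each link $e$, let $o(e)$ and $i(e)$ be the weights of the matched refinements that start and end with $e$. Then $\sum_e(o(e)-i(e))_+\le|\beta_j|_1+\nu'$. For each $e$, discard a weight $(o(e)-i(e))_+$ of those that start with it, without updating $o$ and $i$. What remains is $\hat y_j$. Freeze the live steps that have no refinement left.
\item At each state of level $j-1$, the numbers $i(e)$ of its links sum to at most the degree. Increase one of them to obtain equality. Now $\hat y_j$ uses each link $e$ with weight at most $i(e)$ as a start, and at most $i(e)$ as an end. We can therefore assign links to the ends of all frozen segments so that $e$ carries exactly $i(e)$ starts and $i(e)$ ends.
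\end{enumerate}
Move the ends of the frozen segments along their links, and replace each live step by its halves. The resulting $\Gamma_j$ is balanced.

We have $\nu_j\le4\nu_{j-1}+2\omega_j$, and the newly frozen weight is at most $2\nu_{j-1}+2\omega_j$. Since $s_j^3=s_{j-1}^3/8$, summation gives
\begin{equation}\label{eq:loss}
 \sum_js_j^3\nu_j\le4\sum_js_j^3\omega_j\lesssim D .
\end{equation}
Apply Lemma~\ref{lem:thin}(ii) to the whole history of each frozen segment. For an auxiliary segment, its conclusions hold trivially with the bound $O(1)$. By \eqref{eq:loss}, the length terms of all frozen segments total $O(D)$. The weighted sum $w$ of their winding numbers satisfies $\|w\|_1\lesssim D$.

The links cancel by the third step of the construction. The total length of $\Gamma_L$ is therefore
\[
 \ip{y_0}{\lambda}+\sum_{j\ge1}\ip{\hat y_j}{\Delta\lambda}+O(D)=\len(y)+O(D),
\]
where we used Lemma~\ref{lem:thin}(i) and \eqref{eq:loss}. Define
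\[
 \hat v=Q_0\rho+\ip{y_0}{\sigma}+\sum_{j\ge1}\ip{\hat y_j}{\wind\Delta\seg}+w .
\]
By the same cancellation, $\partial\hat v$ equals $\Gamma_L$, minus the auxiliary segments of $\Gamma_0$, plus $\partial Q_0\rho-\ip{y_0}{\pi}$. This bounds $\TV(\hat v)$.

Replacing $\hat y_j$ by $y_j$ and dropping $w$ changes $\hat v$ by $O(D)$ in $L^1$. Since $\wind\Delta\seg=\wind\Delta\pi+\Delta\sigma$, the result is $v-\sum_{j\ge1}Q_j\rho$ plus the expression \eqref{eq:tele} for $q=\sigma$. By \eqref{eq:sigma}, that expression has norm $O(hL+D)$.

Finally, each of the $O(N)$ elements is handled a bounded number of times per level. The mean of $\hat v$ follows from the signed areas of the polygons.
\end{proof}

Put $\hat u=[\hat v]$. Then $\TV(\hat u)\le\TV(\hat v)$ and $E(\hat u)\le E([v])+2M\|\hat v-v\|_1$. We can thus fix $W=W(\alpha,M)$ so that, for every feasible $x$,
\begin{equation}\label{eq:exact}
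 J(\hat u)\le F(x)+O(hL^2).
\end{equation}

\section{The multigrid cycle}\label{sec:cycle}

\subsection{Algorithm}

Write $F=E(v)+\sum_jF_j$, where $F_j$ is $WD_j$ plus the terms of $\alpha\len$ in $y_j$. Put $U_0=0$ and $\bar u_j=\Pi_j\sum_{i>j}U_iy_i$. Since $Q_j\rho=Q_j(\xi_j-U_jy_j-\bar u_j)$, the function $F_j$ depends only on $x_j$ and on $\zeta_j=(\bar u_j,z_j^+)$. These data pass down the levels by the linear \emph{restriction}
\[
 \zeta_{j-1}=I_j(x_j,\zeta_j):=\bigl(\Pi_{j-1}(U_jy_j+\bar u_j),\,z_{j-1}^+\bigr),\qquad\zeta_L=0 .
\]
While the levels above $j$ are held fixed, the coarse regulariser $\sum_{i\le j}F_i$ thus equals the full one up to a constant. It is coherent at every point, and it has size $O(N_j)$.

We treat $\xi_j$ and $y_j$ as separate \emph{blocks}. By \eqref{eq:feasible}, a block is a nonnegative vector whose entries sum to at most some $m$. For $\xi_j$, the entries are also capped at $1$. We start each block from the largest feasible constant vector. A \emph{smoothing step} with the gradient $g$ replaces each entry $p$ by $\theta pe^{-\eta g}$, capped at $1$ for $\xi_j$. Here $\theta\le1$ is the largest factor that keeps the sum at most $m$, and is found by sorting. We take $\eta=4^{j-L}/G$, with $G=CL^2s_j^3$ for $y_j$ and $G=CLh_j^2$ for $\xi_j$, where $C$ is a large enough constant.

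\begin{algorithm}\label{alg:cycle}
Call $\mathrm{Cycle}(L,0)$ once. A call of $\mathrm{Cycle}(j,\zeta)$ is a \emph{visit} to level $j$, and the start of a visit to level $0$ is a \emph{tick}. A visit does the following.
\begin{enumerate}
\item Choose uniformly at random one of the $16^j$ ticks of this visit. When it arrives, form $\hat g\in Y_j$ by sampling $E'(v)$, for the current $v$, at one uniformly random point of each pixel.
\item Compute a subgradient $(g,\gamma)$ of $F_j$ at $(x_j,\zeta)$.
\item If $j>0$, call $\mathrm{Cycle}(j-1,I_j(x_j,\zeta))$ sixteen times. Add $I_j^*\bar\gamma$ to $(g,\gamma)$, where $\bar\gamma$ is the mean of the returned values.
\item Add $h_j^2Q_j\hat g$ to the $\xi_j$-part of $g$. Take a smoothing step in both blocks, and return $\gamma$.
\end{enumerate}
Let $\bar x_j$ be the mean of the values of $x_j$ at the start of the visits to level $j$. Apply Proposition~\ref{prop:repair} to $\bar x$, and output $\hat u=[\hat v]$.
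\end{algorithm}

\subsection{Convergence}

\begin{theorem}\label{thm:cycle}
Under Assumption~\ref{ass:E}, Algorithm~\ref{alg:cycle} takes $O(N\log^2N)$ operations, and
\[
 \mathbb E\,J(\hat u)-J(u^*)\lesssim h\log^4N .
\]
The expected error $\varepsilon$ therefore costs $O(\varepsilon^{-2}\log^{10}\varepsilon^{-1})$ operations.
\end{theorem}

\begin{proof}
A point value of $v$ costs $O(L)$. With Lemma~\ref{lem:digital}, a visit to level $j$ therefore costs $O(N_jL)$, apart from its recursive calls. There are $T_j=16^{L-j}$ such visits, and $T_jN_j=N$. This gives the operation count.

At each tick, one visit is open on each level. Let $(g_j,\gamma_j)$ be the subgradients chosen in step 2 of these visits. Define $(\tilde g_0,\tilde\gamma_0)=(g_0,\gamma_0)$ and
\[
 (\tilde g_j,\tilde\gamma_j)=(g_j,\gamma_j)+I_j^*\tilde\gamma_{j-1}.
\]
By the chain rule, $(\tilde g_0,\dots,\tilde g_L)$ is a subgradient of $\sum_jF_j$ at the current $x$. By induction on $j$, step 3 produces the mean of $(\tilde g_j,\tilde\gamma_j)$ over the ticks of the visit.

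The data term contributes $h_j^2Q_jE'(v)$ to the subgradient in the pixel values of $\xi_j$. The random choices of step 1 do not affect the iterates until the visit ends. Conditionally on those iterates, $h_j^2Q_j\hat g$ is thus an unbiased estimate of the mean of this contribution over the ticks. Since $\bar x$ is the mean of $x$ over all ticks, convexity gives
\begin{equation}\label{eq:regret}
 \mathbb E\,F(\bar x)-F(x^*)\le\sum_{j=0}^L\frac1{T_j}\,\mathbb E\sum_{\text{visits to }j}\ip{g}{x_j-x_j^*}.
\end{equation}

Fix a block $p$ of level $j$. By \eqref{eq:lip} and Assumption~\ref{ass:E}, the entries of $g$ are bounded by $G$. In both blocks, $mG\lesssim L^2h_j$. Let $\mathcal D(p^*,p)=\sum(p^*\log(p^*/p)-p^*+p)$. The smoothing step gives the $\mathcal D$-projection $p^+$ of $pe^{-\eta g}$ onto the feasible set, and this projection does not increase $\mathcal D(p^*,\cdot)$. As $e^{-t}\le1-t+t^2$ for $|t|\le1$,
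\[
 \eta\ip{g}{p-p^*}\le\mathcal D(p^*,p)-\mathcal D(p^*,p^+)+\eta^2mG^2 .
\]
Initially $\mathcal D(p^*,p)\lesssim mL$. Since $\eta=1/(G\sqrt{T_j})$, the block contributes
\[
 O(mGL/\sqrt{T_j})=O(L^3h_j4^{j-L})=O(L^3h)
\]
to \eqref{eq:regret}. We sum over the blocks, and apply Proposition~\ref{prop:upper} and \eqref{eq:exact}.
\end{proof}

\section{Denoising in sublinear time}\label{sec:denoise}

Now let $E(u)=\frac12\|u-f\|_2^2$ with $f:\T\to[0,1]$ measurable. A \emph{sample} of $f$ at $x$ is an independent random number in $[0,1]$ with mean $f(x)$. The exact value $f(x)$ is a special case. Put
\[
 J_t(A)=\alpha\Per A+\int_A(t-f).
\]
The optimality of $u^*$ means that $\int(f-u^*)v\le\alpha\TV(v)$ for all $v$, with equality for $v=u^*$. By the coarea formula and lower semicontinuity, equality also holds for every $v=1_{A_t}$. This gives the familiar relations (compare \cite{ChD})
\begin{equation}\label{eq:margin}
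 J_t(A)-J_t(A_t)\ge\int_{A\triangle A_t}|u^*-t|,\qquad J(u^*)=\tfrac12\|f\|_2^2+\int_0^1J_t(A_t)\,dt .
\end{equation}

\subsection{The sampled problem}

A \emph{corridor} is a $C^2$ embedding $\Phi:(\R/\Z)\times[0,1]\to\T$ of the form $\Phi(s,z)=\gamma(s)+z\nu(s)$, with $\gamma$ and $\nu$ piecewise polynomial. A \emph{layout} is a finite, possibly empty, family of disjoint corridors together with a \emph{core}. The core is a union of components of the complement of the corridors. It borders each corridor along $z=0$ and not along $z=1$. A set \emph{follows} the layout if, up to a null set, it consists of the core and one region $\{\Phi(s,z):z<\psi(s)\}$ in each corridor, where $\psi$ is $C^1$ and $0<\psi<1$.

\begin{lemma}\label{lem:layout}
There are a finite list of layouts and a constant $K_1$, depending only on $\alpha$, such that every $\Lambda$-minimal set follows one of these layouts with $|\psi'|\le K_1$.
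\end{lemma}

\begin{proof}
Let $A$ be $\Lambda$-minimal. Along each boundary curve $X$, choose a $C^2$ spline field $\nu$ that is transversal and points outwards. If $\nu$ is small, the maps $X(s)+(z-\frac12)\nu(s)$ are disjoint $C^1$ embeddings. Replacing $X$ by a $C^2$ spline that is close to it in $C^1$ gives a layout that $A$ follows. By Theorem~\ref{thm:reg}, all $\Lambda$-minimal sets in an $L^1$-neighbourhood of $A$ follow it with a common bound on $|\psi'|$. Finitely many such neighbourhoods cover all $\Lambda$-minimal sets.
\end{proof}

Let $m$ be a large integer, and put
\[
 \ell=1/m,\qquad\eta=B\ell^2,\qquad n=\lceil m^{7/2}\rceil,
\]
with a constant $B\ge1$ chosen below. The \emph{labels} are the $m$ thresholds $t=\ell/2,3\ell/2,\dots,1-\ell/2$. We draw independent uniform points $X_1,\dots,X_n\in\T$ and samples $f_1,\dots,f_n$ at them.

In a corridor, the \emph{nodes} are $P_i(a)=\Phi(i\ell,a)$ for $i\in\Z/m\Z$ and $a\in\eta\Z\cap[0,1]$. For large $m$, the linear interpolant of $\Phi$ between the values $s=i\ell$ is still an embedding, with a Jacobian of one sign. Consecutive segments $\Phi(i\ell,[0,1])$ therefore bound convex quadrilateral \emph{cells} with disjoint interiors. We replace each corridor by the union of its cells, and adjust the core accordingly.

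The \emph{chord} $(a,b)$ of cell $i$ joins $P_i(a)$ to $P_{i+1}(b)$. It is \emph{admissible} if $|a-b|\le2K_1\ell$. A cyclic sequence $\varphi=(\varphi_i)$ is admissible if all its chords $(\varphi_i,\varphi_{i+1})$ are. An admissible sequence in each corridor of a layout defines a polygonal set: the core, together with the parts of the cells below the chords. For each label $t$, we let $\hat A_t$ minimise
\[
 \hat J_t(A)=\alpha\Per A+\frac1n\sum_{k:\,X_k\in A}(t-f_k)
\]
over all such sets from all the layouts in our list.

Within a layout, the corridors are independent. In each, we minimise $G_t(\varphi)=\sum_iC_i^t(\varphi_i,\varphi_{i+1})$. Here $C_i^t(a,b)$ is $\alpha$ times the length of the chord, plus the terms of the samples below it in the cell.

Two admissible chords of a cell whose heights differ by at most $\eta$ at both ends have a convex hull of area at most $C\eta\ell$, with $C$ independent of $B$. Let $\mathcal G$ be the event that every such hull contains at most $2C\eta\ell n$ sample points. There are $O(m^4)$ hulls, and $\eta\ell n\ge\sqrt m$. By the Chernoff bound, $\mathcal G$ fails with probability at most $m^{-3}$ when $m$ is large.

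\begin{lemma}\label{lem:monge}
There are constants $B$ and $K_2$ such that, for large $m$, the following hold on $\mathcal G$.
\begin{enumerate}
\item[(i)] If $a\le a'$, $b\le b'$, and the four chords are admissible, then
\[
 C_i^t(a,b)+C_i^t(a',b')\le C_i^t(a,b')+C_i^t(a',b).
\]
\item[(ii)] Every minimiser of $G_t$ satisfies $|\varphi_{i+1}-2\varphi_i+\varphi_{i-1}|\le K_2\ell^2$ for all $i$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By summation, it suffices to treat $a'=a+\eta$ and $b'=b+\eta$. Put $\nu_i=\nu(i\ell)$. For real $a,b$ with $|a-b|\le2K_1\ell$, the chord vector is $d=\ell\,\partial_s\Phi(i\ell,a)+(b-a)\nu_i+O(\ell^2)$. The Jacobian of $\Phi$ does not vanish, so
\[
 \partial_a\partial_b|d|=-\frac{\det(d,\nu_i)\det(d,\nu_{i+1})}{|d|^3}\le-\frac c\ell ,
\]
with $c>0$ independent of $B$. The mixed difference of the length terms is thus at most $-\alpha c\eta^2/\ell=-\alpha cB\eta\ell$. That of the sample terms is at most $4C\eta\ell$. We take $B\ge4C/(\alpha c)$.

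(ii) Let $p_-=(\varphi_i-\varphi_{i-1})/\ell$ and $p_+=(\varphi_{i+1}-\varphi_i)/\ell$. Suppose that $p_+-p_->K_2\ell$, where $K_2\ge2B$. Raising $\varphi_i$ by $\eta$ keeps both slopes in $[p_-,p_+]$, and keeps $\varphi_i$ below the mean of its neighbours. The new sequence is therefore admissible.

During this move, the derivative of the total length in $\varphi_i$ is $\vartheta(p_-)-\vartheta(p_+)+O(\ell)$, evaluated at the current slopes, where
\[
 \vartheta(p)=\frac{\nu_i\cdot(\partial_s\Phi+p\nu_i)}{|\partial_s\Phi+p\nu_i|},\qquad\vartheta'(p)=\frac{\det(\partial_s\Phi,\nu_i)^2}{|\partial_s\Phi+p\nu_i|^3}\ge c'>0\quad\text{for }|p|\le2K_1 .
\]
So the length decreases by at least $(c'(K_2-2B)-O(1))\eta\ell$. The sample terms change by at most $4C\eta\ell$. For large $K_2$, this contradicts minimality. The other sign is treated by lowering $\varphi_i$.
\end{proof}

\subsection{Algorithm}

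We solve the problems for all labels together, from coarse to fine. Each solution that we find is an exact barrier for the remaining ones.

\begin{proposition}\label{prop:bisect}
On $\mathcal G$, the sets $\hat A_t$ for all labels can be computed in $O(n\log^4m)$ operations.
\end{proposition}

\begin{proof}
Locating the sample points in the cells and cores takes $O(n\log m)$ operations. There are $O(1)$ layouts, so it suffices to minimise all the $G_t$ in one corridor.

The admissible sequences are closed under the pointwise minimum and maximum. By Lemma~\ref{lem:monge}(i),
\begin{equation}\label{eq:submod}
 G_t(\varphi\wedge\psi)+G_t(\varphi\vee\psi)\le G_t(\varphi)+G_t(\psi).
\end{equation}
Let $\varphi$ minimise $G_{t'}$ and $\psi$ minimise $G_t$, where $t'<t$. The difference $G_t-G_{t'}$ is nondecreasing in the sequence, so $G_t(\varphi\vee\psi)\ge G_t(\varphi)$. By \eqref{eq:submod}, $\varphi\wedge\psi$ also minimises $G_t$. For $t'>t$, the same holds for $\varphi\vee\psi$. Thus ordered minimisers for two labels enclose a minimiser for each label between them.

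This exchange applies to two further families of problems. The first is to minimise $G_t$ with one height $\varphi_i=a$ prescribed, where $a$ is the parameter. The second is to minimise $V(a)+C_i^t(a,b)$ over $a$, for any function $V$, where $b$ is the parameter. In both cases, the minimum and the maximum of two solutions have the same two parameter values as those solutions, so both are again optimal.

A \emph{strip} is the region between two ordered admissible sequences. Its \emph{size} $S$ is the number of its nodes, including those on its boundary, plus the number of its sample points. With each region we store the list of its samples, as well as the count and the sum of the samples below it. We use three nested bisections.
\begin{enumerate}
\item \emph{One cell.} Given $V$ on an interval of heights, we want $\min_a(V(a)+C_i^t(a,b))$ for each reachable height $b$ in the strip. These heights again form an interval. Take the middle $b$. For each sample, a binary search finds the least $a$ for which it lies below the chord $(a,b)$. Cumulative sums then give all the costs, and so an optimal chord. Split the nodes and samples along this chord, and recurse on both sides. At each depth, the total size is at most a constant times the initial one. Dynamic programming around the strip, from a prescribed height back to itself, therefore costs $O(S\log^2m)$.
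\item \emph{One label.} Choose the index $i$ at which the strip has the fewest nodes, say $R$, so that $mR\le S$. Solve the problem with the middle one of these heights prescribed. Split the strip along the solution, and recurse on both sides. Each split adds $m$ to the total size, so the total size at each depth is at most $2S$. Minimising $G_t$ in the strip therefore costs $O(S\log^3m)$.
\item \emph{All labels.} Start with the strip between the least and the greatest constant sequence. Solve for the middle label, split along the solution, and recurse on both sides. The total size at each depth is $O(n+m/\eta+m^2)=O(n)$, and there are $O(\log m)$ depths.\qedhere
\end{enumerate}
\end{proof}

The output is $\hat u=\ell\sum_t1_{\hat A_t}$, which has $O(m^2)$ vertices. If the computation fails or exceeds the above bound, as it may outside $\mathcal G$, we stop and output zero.

\subsection{Convergence}

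\begin{theorem}\label{thm:denoise}
Let $\alpha>0$, and let $m$ be large enough in terms of $\alpha$. For every measurable $f:\T\to[0,1]$, the method uses $\lceil m^{7/2}\rceil$ samples and $O(m^{7/2}\log^4m)$ operations. With probability at least $1-m^{-2}$,
\[
 \tfrac12\|\hat u-u^*\|_2^2\le J(\hat u)-J(u^*)\lesssim m^{-2}.
\]
The error $\varepsilon$ therefore costs $O(\varepsilon^{-7/4})$ samples and $O(\varepsilon^{-7/4}\log^4\varepsilon^{-1})$ operations.
\end{theorem}

\begin{proof}
The first inequality is strong convexity. For the second, put
\[
 e_t=J_t(\hat A_t)-J_t(A_t),\quad d_t=|\hat A_t\triangle A_t|,\quad\bar e=\ell\sum_te_t,\quad\bar d=\ell\sum_td_t .
\]

\emph{Reduction to the labels.} Any $k$ distinct labels sum to at least $k^2\ell/2$. Hence $\frac12\hat u^2\le\ell\sum_tt1_{\hat A_t}$, even if the sets are not nested, and $J(\hat u)\le\frac12\|f\|_2^2+\ell\sum_tJ_t(\hat A_t)$. The function $t\mapsto J_t(A_t)=\min J_t$ is concave with slopes in $[0,1]$. The midpoint rule thus integrates it with an error of at most $\ell^2$. By \eqref{eq:margin},
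\begin{equation}\label{eq:reduce}
 J(\hat u)-J(u^*)\le\bar e+\ell^2 .
\end{equation}
The distances from any number to $k\ge1$ distinct labels sum to at least $\ell(k-1)^2/4$. We use this at each point $x$, for the labels with $x\in\hat A_t\triangle A_t$. Then \eqref{eq:margin} and Jensen's inequality give
\begin{equation}\label{eq:dbar}
 \bar d\le\ell+2\sqrt{\bar e}.
\end{equation}

\emph{Approximation.} By Lemmas~\ref{lem:level} and \ref{lem:layout}, $A_t$ follows one of the layouts. Rounding the values $\psi(i\ell)$ down to $\eta\Z$ gives admissible sequences. Call the resulting set $A_t'$. Its vertices are points of $\partial A_t$ with spacing $\asymp\ell$, displaced by vectors $r_i=O(\ell^2)$. Let $\tau_i$ be the directions of the chords before this displacement. The displacement changes the length of chord $i$ by $\tau_i\cdot(r_{i+1}-r_i)+O(\ell^3)$. By Lemma~\ref{lem:level}, $|\tau_{i+1}-\tau_i|\lesssim\ell$, and each chord is within $O(\ell^2)$ of its arc. Summing by parts, we obtain
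\begin{equation}\label{eq:approx}
 |A_t'\triangle A_t|\lesssim\ell^2\quad\text{and}\quad J_t(A_t')-J_t(A_t)\lesssim\ell^2 .
\end{equation}

\emph{Entropy.} Let $\mathcal A$ consist of the $m$ sets $A_t'$ and all the polygonal sets whose sequences satisfy the bound of Lemma~\ref{lem:monge}(ii). This class is not random, and on $\mathcal G$ it contains every $\hat A_t$. In such a sequence, two consecutive entries leave $O(1)$ choices for the next. Thus $\log|\mathcal A|\lesssim m$.

For $\ell^2\le r\le1$, record every $\lfloor\sqrt r/\ell\rfloor$-th entry, rounded to $r\Z$. The record has second differences $O(r)$, so there are $\exp(O(r^{-1/2}))$ records. Each determines the sequence up to $O(r)$. For the distance $|A\triangle A'|$, the class therefore has an $r$-net $\mathcal A_r\subset\mathcal A$ with
\[
 \log|\mathcal A_r|\lesssim H(r):=r^{-1/2}+\log m .
\]
We use $r=\ell^2,2\ell^2,4\ell^2,\dots$, up to the first value that is at least $1$, and take $\mathcal A_{\ell^2}=\mathcal A$.

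\emph{Sampling error.} Put $Z_t=\hat J_t-J_t$. The difference $Z_t(A)-Z_t(A')$ is the mean of $n$ independent centred variables, bounded by $2$, with variance at most $|A\triangle A'|$. Apply Bernstein's inequality to all labels, all $r$, and all pairs in $\mathcal A_r\cup\mathcal A_{2r}$ at distance at most $3r$. With probability at least $1-m^{-3}$, all these pairs satisfy
\[
 |Z_t(A)-Z_t(A')|\lesssim\sqrt{rH(r)/n}+H(r)/n\lesssim\sqrt{rH(r)/n},
\]
where we used $H(r)\lesssim m\le nr$.

For arbitrary $A,A'\in\mathcal A$, take the least of our values $r$ with $r\ge|A\triangle A'|$. Pass from each set through its nearest points in the nets up to $\mathcal A_r$, and join the two chains there. The bounds sum geometrically. With $d=|A\triangle A'|+\ell^2$, this gives
\[
 |Z_t(A)-Z_t(A')|\lesssim\ell^{7/4}\bigl(d^{1/4}+\sqrt{d\log m}\bigr).
\]

\emph{Conclusion.} Since $\hat J_t(\hat A_t)\le\hat J_t(A_t')$, the last bound and \eqref{eq:approx} give
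\[
 e_t\lesssim\ell^2+\ell^{7/4}\Bigl((d_t+\ell^2)^{1/4}+\sqrt{(d_t+\ell^2)\log m}\Bigr).
\]
By concavity, the same holds for $\bar e$ and $\bar d$. Put $\kappa=1+\bar e/\ell^2$. By \eqref{eq:dbar}, $\bar d+\ell^2\lesssim\ell\sqrt\kappa$. Therefore
\[
 \kappa\lesssim1+\kappa^{1/8}+\ell^{1/4}\sqrt{\log m}\,\kappa^{1/4}\lesssim\kappa^{1/4}.
\]
Thus $\kappa\lesssim1$, and \eqref{eq:reduce} finishes the proof.
\end{proof}

Forward-backward splitting carries the exponent over to other strongly convex data terms.

\begin{corollary}
Let $E$ be strongly convex with a Lipschitz gradient on $L^2(\T)$, and satisfy Assumption~\ref{ass:E}\textup{(i)} and \textup{(ii)}. For small $\varepsilon$, the minimiser of $J$ subject to $0\le u\le1$ can be computed to the squared $L^2$ error $\varepsilon$, with probability at least $2/3$, in $O(\varepsilon^{-7/4}\log^5\varepsilon^{-1})$ operations. The constant also depends on the factors of strong convexity and Lipschitz continuity.
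\end{corollary}

\begin{proof}
By the decomposition \eqref{eq:margin} into level sets, clipping a denoising solution solves the constrained denoising problem. The minimiser is thus the fixed point of $u\mapsto[\operatorname{prox}_{\tau\alpha\TV}(u-\tau E'(u))]$. This map is an $L^2$ contraction for a suitable constant $\tau$. For $0\le u\le1$, the data $u-\tau E'(u)$ have samples in a fixed interval. Rescaling it to $[0,1]$, we can evaluate the map to the $L^2$ error $O(1/m)$ by Theorem~\ref{thm:denoise}. After $O(\log m)$ iterations, the total error is $O(1/m)$.

It remains to evaluate an iterate at a point. In each corridor, the computed sequences are ordered in $t$. The labels whose region contains the point therefore form an initial interval. A binary search and a table of cumulative counts of the labels that selected each layout give $\hat u(x)$ in $O(\log m)$ operations.
\end{proof}

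\section{Lower bounds}\label{sec:lower}

\subsection{Point values}

The following bounds hold even if the point values are exact and all computation is free.

\begin{theorem}\label{thm:lower}
Consider a randomised algorithm that reads at most $n$ adaptively chosen values of a measurable $f:\T\to\{0,1\}$, and outputs $\hat u$. Let $\varepsilon$ be small.
\begin{enumerate}
\item[(i)] Let $E(u)=\frac12\|u-f\|_2^2$ and $\alpha\le1/100$. If $\|\hat u-u^*\|_2^2\le\varepsilon$ with probability at least $2/3$ for every $f$, then $n\gtrsim\varepsilon^{-7/4}$. The same follows for the energy error.
\item[(ii)] Let $E(u)=\|u-f\|_1$ and $\alpha>0$. If $J(\hat u)-J(u^*)\le\varepsilon$ with probability at least $2/3$ for every $f$, then $n\gtrsim\varepsilon^{-2}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Given an almost everywhere continuous $\bar f:\T\to[1/4,3/4]$, let $f$ be a random binary image on a fine grid. Its pixels are independent, and each has the mean given by $\bar f$ at its centre. As the mesh width tends to zero, $\int(f-\bar f)v\to0$ in probability for each bounded $v$. By compactness in $L^1$, this convergence is uniform over all $v$ with given bounds on $\|v\|_\infty$ and $\TV(v)$. Below, $o(1)$ refers to this limit.

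(i) Let $q$ be a multiple of $4$. Put $\delta=q^{-2}$ and $\chi(x_1)=\frac\delta4\sin^2(\pi qx_1)$, so that $|\chi''|\le5$. For each integer $k$, the region $|x_2-k\delta|<\chi(x_1)$ consists of $q$ \emph{lenses}, each of area $q^{-3}/4$. Foliate it by the graphs of $k\delta+\lambda\chi$ with $|\lambda|\le1$. Foliate the gaps by the graphs of the convex combinations of $k\delta+\chi$ and $(k+1)\delta-\chi$.

The upward unit normal $\nu$ of this foliation is continuous, also at the tips of the lenses, and piecewise smooth. Up to sign, its divergence is the curvature of the leaves, so $|\Div\nu|\le5$. Let $\omega(x_2)$ be periodic, equal to $1$ on $[1/8,3/8]$ and to $-1$ at $3/4$, and linear in between. Then $p=\omega\nu$ satisfies $|p|\le1$ and $|\Div p|\le11$.

The rows with $1/8<k\delta\le1/4$ contain $\mu=q^3/8$ lenses. Assign a sign to each. Let $\sigma_k(x_1)$ be the sign of the lens of row $k$ at $x_1$. On $[0,1)^2$, put
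\[
 u_\sigma=\frac12+\delta\sum_k1_{\{k\delta+\sigma_k(x_1)\chi(x_1)<x_2<3/4\}},\qquad\bar f_\sigma=u_\sigma-\alpha\Div p .
\]
Then $1/4\le\bar f_\sigma\le3/4$. On every jump of $u_\sigma$, the field $p$ is the unit normal in the direction of increase. Hence $-\int v\Div p\le\TV(v)$ holds with equality for $v=u_\sigma$, and $u_\sigma$ is the denoising solution for $\bar f_\sigma$. Changing one sign changes both $u_\sigma$ and $\bar f_\sigma$ by $\delta$ on one lens, and nowhere else.

Draw $\sigma$ uniformly, and then draw $f$ from $\bar f_\sigma$ as above. Since proximal maps are firmly nonexpansive,
\[
 \|u^*-u_\sigma\|_2^2\le\int(f-\bar f_\sigma)(u^*-u_\sigma)\to0
\]
in probability. Choose $q\asymp\varepsilon^{-1/4}$ with $\varepsilon\le\delta^2/2000$. Guess each sign by the nearer of the two possible values of $u_\sigma$ to the mean of $\hat u$ over the lens. A wrong guess contributes at least $\delta^2q^{-3}/16$ to $\|\hat u-u_\sigma\|_2^2$. With probability $2/3-o(1)$, at most $\mu/10$ guesses are therefore wrong. The expected fraction of wrong guesses is at most $0.4+o(1)$.

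We compare this with Assouad's argument \cite{Tsybakov}. Change one sign. By the chain rule, the relative entropy between the two laws of the observations is at most $O(\delta^2)$ times the expected number of queried pixels with centre in that lens. Averaged over the lenses, this is $O(\delta^2n/\mu)$. By the Pinsker and Jensen inequalities, the expected fraction of wrong guesses is at least $\frac12-O(\sqrt{\delta^2n/\mu})$. Hence $n\gtrsim\mu/\delta^2\asymp q^7\asymp\varepsilon^{-7/4}$.

(ii) Take the constant $\bar f=\frac12\pm2\varepsilon$. We may clip $\hat u$ to $[0,1]$, and an $\varepsilon$-minimiser has total variation $O(1)$. For such functions,
\[
 J(u)=\int f\mp4\varepsilon\int u+\alpha\TV(u)+o(1).
\]
Comparison with the constants $0$ and $1$ shows that $\int\hat u\ge\frac34-o(1)$ for the upper sign, and $\int\hat u\le\frac14+o(1)$ for the lower. The algorithm thus finds the sign with probability $2/3-o(1)$. The relative entropy between the two cases is $O(n\varepsilon^2)$, so $n\gtrsim\varepsilon^{-2}$.
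\end{proof}

\subsection{Conclusions}

For scalar images on the torus, fixed $\alpha$, and data read through point samples, the worst-case exponent is $2$ under Assumption~\ref{ass:E}. For quadratic denoising it is at most $7/4$, with equality when $\alpha\le1/100$. Both upper bounds come from the bounded curvature of the level lines, and both methods resolve these lines much more finely across than along. We have not implemented the methods, and their present constants rule out practical use. The corresponding exponents in three dimensions and for vector-valued images remain open.

\end{document}
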